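# The complexity of sensitivity analysis of multistage linear stochastic programs with few state variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guigues, Shapiro and Cheng compute derivatives of the optimal value of a Multistage Stochastic Linear Program (MSLP) from its dual solutions. For a well-scaled, stagewise independent MSLP with a fixed number of state variables, the optimal value can be approximated in fully polynomial time. We ask how hard its derivatives are.

We determine the complexity of deciding whether a derivative is positive, for every number of state variables. The problem is PSPACE-complete with one state variable and EXPTIME-complete with two or more. With three, it is EXPTIME-hard to tell a derivative equal to 0 from one equal to 1. Hence, without any complexity assumption, no polynomial-time algorithm approximates shadow prices. The only randomness needed is one coin toss per stage in the right-hand side.

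One ingredient is a reformulation that removes interstage dependence from all data without adding a state variable. We also prove that the single-item inventory problem with first-order autoregressive demand is PSPACE-complete. Finally, we show that for parameters in the costs and right-hand sides, the dual formula for the derivative is accurate on average to the square root of the duality gap.

## 1. Introduction

The multipliers of an MSLP serve as water values, as energy prices, and as measures of the effect of estimation errors. Their use for sensitivity analysis was studied in [2, 23] and by Guigues, Shapiro and Cheng [9]. The last paper computes them by Stochastic Dual Dynamic Programming (SDDP), applied to the primal or to the dual problem. Its main example is an inventory model with autoregressive demand, which has two state variables.

For optimal values, a small state dimension makes SDDP-type methods efficient, with polynomial dependence on the horizon and the inverse accuracy [13, 14, 25]. These bounds do not say when the multipliers become accurate.

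On the negative side, two-stage problems are #P-hard [8, 12]; see [4] for recent refinements. Single-item inventory control and related scalar-state problems are #P-hard but have fully polynomial approximation schemes [10, 11]. Dyer and Stougie [8], building on [18], proved PSPACE-hardness when probabilities depend on decisions, and left the exogenous case open. EXPTIME-completeness is known for Markov decision processes whose horizon is written in binary [1], whereas here every stage is listed in the input. We know of no published lower bound beyond #P for MSLPs with exogenous noise and fixed state dimension. Our contributions are as follows.

**A classification by the number of state variables.** Deciding whether a shadow price is positive is PSPACE-complete for one state variable and EXPTIME-complete for two or more (Theorem 3.1). With three state variables, approximating it within 1/3 provably takes exponential time, on instances whose optimal value is approximable in fully polynomial time.

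**Interstage dependence without additional states.** Dependent costs are handled in [9] by adding states to the dual problem, and in [7] by saddle cuts. We show that dependence described by a Boolean circuit can be removed from costs, right-hand sides and matrices at once, keeping convexity and the state dimension (Theorem 2.2). The reformulation is exponentially ill-conditioned, and we use it to prove lower bounds.

**The inventory model.** For every fixed rational autoregressive coefficient in (0,1), the discretized inventory problem of [9] is PSPACE-complete (Theorem 3.3).

**Typical parameter values.** The lower bounds exploit fine numerical detail at specially chosen parameter values. Theorem 3.4 shows that the formula of [9] is reliable at most values, even when the parameter moves costs and right-hand sides together.

Section 2 describes the programs and the reformulation. Section 3 states the results on sensitivity, and Section 4 gives the construction for two state variables. The proofs are in the Appendix.

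## 2. Multistage linear stochastic programs with few state variables

### 2.1. Dynamic Programming equations

Consider the MSLP

$$\min_{x_t\ge0}\ \mathbb E\sum_{t=1}^Tc_t^\top x_t\quad\text{s.t.}\quad A_1x_1=b_1,\quad B_tx_{t-1}+A_tx_t=b_t,\ \ t=2,\dots,T,\tag{2.1}$$

driven by a process $\xi_t$ with history $\xi_{[t]}$. With $B_{T+1}=0$, its dual is

$$\max_\pi\ \mathbb E\sum_{t=1}^Tb_t^\top\pi_t\quad\text{s.t.}\quad A_t^\top\pi_t+\mathbb E[B_{t+1}^\top\pi_{t+1}\mid\xi_{[t]}]\le c_t,\ \ t=1,\dots,T.\tag{2.2}$$

The program has $n$ *state variables* if $x_t$ affects stage $t+1$ only through a linear image $s_t\in\mathbb R^n$. Let $h_t(s,s',\xi_t)$ be the least cost of moving from $s$ to $s'$ at stage $t$. We call the program *regular* under the following assumptions.

- **(A1)** The data of stage $t$ depend only on $\xi_t$. The $\xi_t$ are independent and have finite supports.
- **(A2)** States lie in $[-1,1]^n$. Each $h_t(\cdot,\cdot,\xi_t)$ is finite and 1-Lipschitz on $[-1,1]^{2n}$ in the $\ell_1$ norm.

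The Dynamic Programming equations are

$$\mathcal Q_t(s)=\mathbb E\min_{s'\in[-1,1]^n}\{h_t(s,s',\xi_t)+\mathcal Q_{t+1}(s')\},\qquad\mathcal Q_{T+1}=0.\tag{2.3}$$

We take the initial state to be $\theta e_1$ and write $\vartheta(\theta)=\mathcal Q_1(\theta e_1)$. Thus $\theta$ enters one first-stage right-hand side. Where $\vartheta'(\theta)$ exists, it is the optimal multiplier of that constraint and lies in $[-1,1]$. We allow a random first stage; prefixing a stage of cost $\|s-s'\|_1$ makes it deterministic.

The input lists the rational data of every stage in binary. We write "poly" for a quantity bounded by a polynomial in the input length. Solving (2.3) on a grid gives $\vartheta$ within $\varepsilon$ in time $\mathrm{poly}\cdot(T/\varepsilon)^{O(n)}$.

### 2.2. Problems with interstage dependent data

**Definition 2.1.** A *circuit program* has independent fair bits $\xi_t$, states in $[-\frac12,\frac12]^n$, initial state $\theta e_1$, and stage costs

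$$h_t(s,s';\xi_{[t]})=\min_{y\in[-1,1]^k}\ \max_i\ \ell_{ti}(s,s',y;\xi_{[t]}).$$

The functions $\ell_{ti}$ are affine in $(s,s',y)$. Their coefficients are integers, output in binary by a given Boolean circuit with input $\xi_{[t]}$.

Constraints are represented by exact penalties, and a common denominator can be cleared by scaling the costs. All coefficients may depend on the whole history.

**Theorem 2.2.** *From a circuit program with optimal value $\vartheta$, one can construct in polynomial time a regular program with the same $n$ and $T$, and rationals $\kappa,\rho>0$, such that its optimal value satisfies*

$$\tilde\vartheta(\rho\theta)=\kappa\,\vartheta(\theta)+\mathrm{const},\qquad|\theta|\le\tfrac12 .$$

*Its only randomness is one fair bit per stage, in the right-hand side.*

The history is stored in the integer part of one state variable. Decoding it by a linear program adds a history-dependent slope to the cost-to-go function. The preceding stage cancels that slope exactly.

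## 3. Sensitivity analysis

### 3.1. General case

Let $\mathrm{SENS}(n)$ be the problem of deciding whether the right derivative of $\vartheta$ at 0 is positive, for a regular program with $n$ state variables.

**Theorem 3.1.**

1. *$\mathrm{SENS}(1)$ is PSPACE-complete. It remains PSPACE-hard when $\vartheta'(0)\in\{0,1\}$.*
2. *$\mathrm{SENS}(n)$ is EXPTIME-complete for every $n\ge2$.*
3. *For $n\ge3$, it remains EXPTIME-hard when $\vartheta'(0)\in\{0,1\}$.*

*In all the hard instances, $\vartheta$ is affine near 0 with nonnegative slope, and the only randomness is at most one fair bit per stage in the right-hand side.*

The time hierarchy theorem gives an unconditional consequence.

**Corollary 3.2.** *There is $c>0$ such that every deterministic algorithm for either task below takes time at least $2^{N^c}$ on infinitely many inputs, where $N$ is the input length:*

- *computing $\vartheta'(0)$ within any multiplicative factor, for regular programs with two state variables;*
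- *computing $\vartheta'(0)$ within additive error 1/3, for regular programs with three state variables.*

For additive error 1/3 and exactly two state variables, we obtain only PSPACE-hardness and membership in EXPTIME.

### 3.2. Application to an inventory model

The model studied in [9] is

$$\min\ \mathbb E\sum_{t=1}^T\big[a_t(y_t-x_{t-1})+g_t(D_t-y_t)_++h_t(y_t-D_t)_+\big]\quad\text{s.t.}\quad x_t=y_t-D_t,\ \ y_t\ge x_{t-1},\tag{3.1}$$

with demand $D_t=\epsilon_t(\phi D_{t-1}+\mu)$ and unit costs $g_t>a_t\ge0$, $h_t>0$. We use the classical timing, in which $y_t$ is chosen before $D_t$ is observed. The errors $\epsilon_t$ are positive and independent. Their finite supports may vary with $t$, as they do after sampling each stage. We take $x_0=D_0=0$.

**Theorem 3.3.** *Fix rationals $\phi\in(0,1)$ and $\mu>0$. Deciding whether the smallest optimal first order in (3.1) exceeds a given rational is PSPACE-complete. Computing exactly the optimal value $\vartheta$, or $\partial\vartheta/\partial\mu$, is PSPACE-hard under reductions with two oracle calls. This holds even if each $\epsilon_t$ takes at most two equally likely values.*

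### 3.3. Typical values of the parameter

Now consider (2.1) on any finite scenario tree. Let $b_t$ and $c_t$ be twice continuously differentiable in $\theta\in[-1,2]$, and let the matrices be independent of $\theta$. This includes the coefficients of autoregressive prices and demands.

Let $F(u,v)$ be the optimal value with data $b(u),c(v)$, so that $\vartheta(\theta)=F(\theta,\theta)$. In general $\vartheta$ is neither convex nor concave. Call a pair $(x,\pi)$ *$\Lambda$-bounded* if the first two derivatives of $\theta\mapsto\mathbb E\sum c_t(\theta)^\top x_t$ and $\theta\mapsto\mathbb E\sum b_t(\theta)^\top\pi_t$ are at most $\Lambda$ in absolute value.

**Theorem 3.4.** *Suppose that each problem $F(u,v)$ has a $\Lambda$-bounded optimal primal-dual pair. For $\theta\in[0,1]$, choose measurably any $\Lambda$-bounded pair that is feasible for (2.1)–(2.2) and has duality gap at most $\eta\in(0,\Lambda]$. Put*

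$$g(\theta)=\mathbb E\sum_t\big[c_t'(\theta)^\top x_t+b_t'(\theta)^\top\pi_t\big].$$

*Then $\int_0^1|g(\theta)-\vartheta'(\theta)|\,d\theta\le10\sqrt{\Lambda\eta}$.*

The proof encloses $\vartheta'(\theta)$ in an interval determined by five optimal values. Deterministic primal and dual bounds on these values therefore certify the derivative.

## 4. Computing with two state variables

We evaluate a circuit with exponentially many gates in polynomially many stages. Savitch's halving argument [22] would pass an input, a midpoint and an output to the next stage, which takes three numbers. We instead pass the input as a state and recover the output as a multiplier.

**Definition 4.1.** An *expression* is a rooted tree of polynomial depth whose nodes have at most three children. Node $v$ defines the convex function

$$U_v(x)=\min_{w\in\mathbb R}\Big\{h_v(x,w)+\sum_i\lambda_{vi}\,U_{vi}(\alpha_{vi}x+\beta_{vi}w)\Big\}.\tag{4.1}$$

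Here $\lambda_{vi}>0$ and $h_v$ is a maximum of affine functions. All these data are integers, computable in polynomial time from the input and the path to $v$. For root arguments near 0, we require an optimal solution of the nested problem whose variables are all bounded by a known integer $R=2^{\mathrm{poly}}$.

**Lemma 4.2.** *An expression with root function $U$ gives, in polynomial time, a circuit program with two state variables such that $\vartheta(\theta)=U(2R\theta)$ near 0.*

Although its data are short, an expression can produce numbers with exponentially many digits, by Chinese remaindering.

**Lemma 4.3.** *Let $P$ be the product of the primes up to $2^r$, where $r=\mathrm{poly}$. Let $0\le N\le P/4$ and $|N'|\le P/4$ be integers whose residues modulo these primes are computable in polynomial space from a label of polynomial length. Up to an additive constant, each function*

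$$x\mapsto(N/P)\,(\pm x-N'/P)_+$$

*is given by an expression, uniformly in the label, with minimizers bounded by $2^{\mathrm{poly}}(1+|x|)$.*

Call $q(\pm x-p)_+$, with $q\ge0$, a *hinge*. The rest of the construction starts from sums of at most three hinges and uses the single operation

$$J[A,B,C](x)=\min_w\{A(2x-w)+B(w)+C(x-w)\}.\tag{4.2}$$

A convex function $U$ is *flat* at $(p,q)$ with radius $r$ if it is affine with slope $q$ on $[p-r,p+r]$. It is *sharp* at $(p,q)$ with radius $r$ if $[q-r,q+r]\subset\partial U(p)$.

**Lemma 4.4.** *Let $A,B,C$ be convex and Lipschitz. Suppose that $A$ is flat at $(p,q)$ with radius $r$, and that $B$ is sharp at $(p+e,q)$ with radius $r'$. If $|e|\le r/2$ and $\mathrm{Lip}(C)\le r'$, then*

$$J[A,B,C](p+y)=\mathrm{const}+2qy+C(y-e),\qquad|y|\le r/4,$$

*with minimizer $w=p+e$. Moreover, $\mathrm{Lip}(J[A,B,C])\le2\,\mathrm{Lip}(A)+\mathrm{Lip}(C)$.*

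In words, $A$ turns a state into a multiplier, $B$ turns that multiplier into a displacement $e$, and $C$ reads the displacement.

Call a vector $v$ *$\gamma$-steep* if its entries are nonzero and $|v_{j+1}|\le\gamma|v_j|$ for all $j$.

**Lemma 4.5.** *Let $p,q\in\mathbb R^\ell$ be $\frac1{64}$-steep, with $p_jq_j>0$ for all $j$. With $\lceil\log_2\ell\rceil$ levels of (4.2), one can build functions $\mathrm{Flat}(p,q)$ and $\mathrm{Sharp}(p,q)$ with the following properties. Both are $2\|q\|_1$-Lipschitz. At every point $(p^\top d,q^\top d)$ with $d\in\{0,1\}^\ell$, the first is flat with radius $|p_\ell|/4$ and the second is sharp with radius $|q_\ell|/4$.*

Now let $G=2^m$, and consider a circuit

$$d_j=\mathrm{NAND}(d_{i(j)},d_{i'(j)}),\qquad i(j),i'(j)<j,\quad j=2,\dots,G+1.\tag{4.3}$$

A *block* $(a,b]$ extends any $d\in\{0,1\}^a$ to $\bar d\in\{0,1\}^b$ by these rules. Put

$$\gamma=2^{-m-7},\qquad\rho_0=\gamma^{G+1}/2,\qquad\rho_{k+1}=\rho_k^2\gamma/16.$$

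**Lemma 4.6.** *Let $(a,b]$ be a block of length $2^k$, and let $\sigma,\tau\le1$ be powers of two. With $k+O(m)$ levels of (4.2), one can build a $\tau$-Lipschitz function that is flat, with radius $\sigma\rho_k$, at*

$$\Big(\sigma\sum_{j\le a}\gamma^jd_j,\ \ q^\top\bar d\Big)\qquad\text{for every }d\in\{0,1\}^a.$$

*The vector $q\in\mathbb R^b$ does not depend on the wiring in (4.3). It is $2^k\gamma$-steep and satisfies $\tau\rho_k\le|q_j|\le\tau$. Its first $a$ entries are positive and the others are negative.*

## 5. Appendix

We use three standard facts.

- A PSPACE predicate is the value of an AND/OR tree of polynomial depth whose labels are computable in polynomial time. Evaluating quantified Boolean formulas is PSPACE-complete [5, 19].
- Evaluating the last bit of (4.3), with $d_1=0$ and wiring computed by a Boolean circuit, is EXPTIME-complete [19, 20].
- Polynomial-space uniform circuits of exponential size, bounded fan-in and polynomial depth can be evaluated in polynomial space [3].

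### Proof of Theorem 2.2

*Products and circuits.* For a bit $\beta$ and $|v|\le1$,

$$\beta v=\max\{v+\beta-1,-\beta\}.\tag{5.1}$$

The right side is convex in $(\beta,v)$ [15]. Write each coefficient of $\ell_{ti}$ as a difference of two nonnegative binary integers, and apply (5.1) to $v$ and $-v$. This gives a convex polyhedral extension of $\max_i\ell_{ti}$ to fractional bits.

In the spirit of [6], represent NOT by $c=1-a$ and AND by $\max(0,a+b-1)\le c\le\min(a,b)$. These constraints are feasible for all inputs in the unit cube. If the inputs are within $\varepsilon$ of a Boolean vector, every wire is within $2^{\mathrm{poly}}\varepsilon$ of its value on that vector.

*Decoding.* For $u\in[0,1]^{t-1}$ and $X\in\mathbb R$, define

$$\mathrm{enc}(u,s)=s+\Big(\sum_{j<t}4^ju_j\Big)e_1,\qquad z_j(X,u)=4^{-j}\Big(X-\sum_{j<i<t}4^iu_i\Big)-\frac35,$$

$$D(X,u)=\sum_{j<t}64^j\max\{u_j,\ 4z_j(X,u)+1-u_j\}.$$

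Let $u^*$ be Boolean, $|s_1|\le\frac12$ and $X=\mathrm{enc}(u^*,s)_1$. Write $z_j^*=z_j(X,u^*)$. Then $z_j^*\in u_j^*-\frac35+[-\frac18,\frac13]$. So $z_j^*\le-\frac14$ if $u_j^*=0$, and $z_j^*\ge\frac14$ otherwise. In both cases,

$$\max\{u_j,4z_j^*+1-u_j\}=4z_j^*u_j^*+|u_j-u_j^*|.$$

Each maximum is 4-Lipschitz in $z_j$. Hence

$$D(X,u)-D(X,u^*)\ge\sum_i64^i|u_i-u_i^*|\Big(1-4\sum_{l\ge1}16^{-l}\Big)\ge\|u-u^*\|_1.\tag{5.2}$$

Also $D(X,u^*)=\alpha(u^*)s_1+\mathrm{const}(u^*)$, where $\alpha(u)=4\sum_j16^ju_j$.

*The new stages.* Proceed backwards from $\Lambda_{T+1}=0$ and $\tilde{\mathcal Q}_{T+1}=0$. Let $H_t$ be the convex extension, through (5.1), of

$$\max_i\ell_{ti}(s,s',y;u,\xi_t)-\Lambda_{t+1}\,\alpha(u,\xi_t)\,s_1'.$$

For $X,X'\in[-4^{T+1},4^{T+1}]^n$, let $\tilde h_t(X,X',\xi_t)$ be the minimum of

$$\Lambda_tD(X_1,u)+H_t+M_t\|X-\mathrm{enc}(u,s)\|_1+M_t\|X'-\mathrm{enc}((u,\xi_t),s')\|_1$$

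over $u,s,s',y$ in their boxes and over the relaxed wires. This is an always feasible linear program, with $\xi_t$ in its right-hand side only.

Choose $M_t$ above the Lipschitz constants of $H_t$ and $\tilde{\mathcal Q}_{t+1}$. Then take $\Lambda_t=2^{\mathrm{poly}}M_t$, large enough that replacing $u$ and the wires by the Boolean values for any $u^*$ changes the last three terms by at most $\Lambda_t\|u-u^*\|_1$. These constants grow by a factor $2^{\mathrm{poly}}$ per stage, so they have polynomial length.

We claim that for every Boolean history $u^*$,

$$\tilde{\mathcal Q}_t(\mathrm{enc}(u^*,s^*))=\mathcal Q_t(s^*;u^*)+\Lambda_t\alpha(u^*)s_1^*+\mathrm{const}(u^*).\tag{5.3}$$

By (5.2), we may take $u=u^*$ in the stage minimization. By the choice of $M_t$, we may then take $s=s^*$ and $X'=\mathrm{enc}((u^*,\xi_t),s')$. Insert (5.3) for $t+1$. Its term in $s_1'$ cancels the one in $H_t$, which proves (5.3) for $t$.

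At $t=1$ the history is empty and $\alpha=0$. Scaling the states and the costs gives (A2). ∎

### Proof of Lemma 4.2

The state at node $v$ is $(x,w)/(2R)$. Two coin tosses select one of four children, with missing children having zero cost. Multiply the costs at a node by the product of the factors $4\lambda_{vi}$ along its path.

Enforce each equation $x'=\alpha_{vi}x+\beta_{vi}w$ by an absolute-value penalty. Do the same to keep the state unchanged between the two tosses. All $U_v$ are $2^{\mathrm{poly}}$-Lipschitz, so penalties of that size are exact. The state bounds do not change the optimal value near 0, by Definition 4.1. ∎

### Proof of Lemma 4.3

We work up to additive constants. Sums and infimal convolutions $(f\,\square\,g)(x)=\min_w\{f(w)+g(x-w)\}$ have the form (4.1). A balanced tree combines exponentially many terms in polynomial depth.

*Bits.* For bits $\beta,\beta'$,

$$\beta x_+\,\square\,\beta'x_+=(\beta\wedge\beta')x_+,\qquad(\beta+\beta')x_+\,\square\,x_+=(\beta\vee\beta')x_+.$$

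Thus $\beta x_+$ has an expression for every PSPACE predicate $\beta$. So does

$$|x-\beta|=\big[4(1-\beta)x_+-2x+4(x-1)_+\big]\,\square\,|x|.$$

*Short fractions.* Let $a\ge0$ be an integer of polynomial length, computable in polynomial space. Summing over its bits gives $ax_+$. We obtain $|x-a|$ from

$$|x-2^j\beta|=\min_w\{|x-2^jw|+2^j|w-\beta|\},\qquad|x-a|\,\square\,|x-a'|=|x-a-a'|.$$

For an explicitly given integer $p>a$,

$$(a/p)x_+=\min_w\{|x-pw|+aw_+\},\qquad|x-a/p|=|px-a|\,\square\,|x|.$$

*Long fractions.* For primes $p\le2^r$, put $a_p=N(P/p)^{-1}\bmod p$. For the other integers $p\le2^r$, put $a_p=0$. By Chinese remaindering,

$$N/P=\sum_pa_p/p-K,$$

where $K\in[0,2^r]$ is the integer nearest to the sum. The $a_p$ and $K$ are computable in polynomial space.

Infimal convolution and reflection now give $|x-N/P|$, and in the same way $|x-N'/P|$. Moreover,

$$(N/P)x_+=\Big[\sum_p(a_p/p)x_++(2^r-K)x_+-2^rx\Big]\,\square\,x_+.$$

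The infimal convolution of $(N/P)x_+$ and $|x-N'/P|$ is the required hinge, up to reflection. Each step has a minimizer bounded by $2^{\mathrm{poly}}(1+|x|)$. Since the depth is polynomial, the same form of bound holds throughout. ∎

### Proof of Lemma 4.4

At $x=p+y$ and $w=p+e$, the argument of $A$ is $p+2y-e\in[p-r,p+r]$. Take $c\in\partial C(y-e)$. Then $q+c\in\partial B(w)$, so $-q+(q+c)-c=0$ is a subgradient with respect to $w$. This proves optimality of $w$, and substitution gives the formula. The Lipschitz bound holds for each fixed $w$, hence for the minimum. ∎

### Proof of Lemma 4.5

For $\ell=1$ and $p,q>0$, take

$$\mathrm{Flat}=q(x-p/2)_+,\qquad\mathrm{Sharp}=\tfrac q2|x|+q(x-p)_+.$$

Reflect these functions if $p,q<0$.

For $\ell>1$, split $p=(p',p'')$ and $q=(q',q'')$ after index $j=\lceil\ell/2\rceil$. Let $A=\mathrm{Flat}(p',q'/2)$ and $B=\mathrm{Sharp}(p',q'/2)$. Let $C$ be $\mathrm{Flat}(p'',q'')$ or $\mathrm{Sharp}(p'',q'')$, according to the function wanted.

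We have $\mathrm{Lip}(C)\le|q_j|/16$, while $B$ has radius $|q_j|/8$. Lemma 4.4 with $e=0$ gives

$$J[A,B,C](p'^\top d'+y)=\mathrm{const}+(q'^\top d')y+C(y),\qquad|y|\le|p_j|/16.$$

Since $|p''^\top d''|+|p_\ell|/4\le|p_j|/32$, the flatness or sharpness of $C$ carries over. The Lipschitz constant is at most $2\|q'\|_1+2\|q''\|_1$. ∎

### Proof of Lemma 4.6

*One gate.* Let $i,i'$ be its inputs. Put $\sigma'=\sigma\gamma^{G+1}$ and $\tau'=\tau\gamma^{G+1}$. For $j\le a$, put $p_j=\sigma\gamma^j$ and $q^A_j=\tau\gamma^j$. Take

$$A=\mathrm{Flat}(p,q^A),\qquad B=\mathrm{Sharp}\big(p-\sigma'(e_i+e_{i'}),\,q^A\big),\qquad C(y)=\tau'(\tfrac32\sigma'-y)_+.$$

The vectors are $2\gamma$-steep and positive. Lemma 4.4 applies with $e=-\sigma'(d_i+d_{i'})$, $r=\sigma\gamma^a/4$ and $r'=\tau\gamma^a/4$.

Within distance $\sigma'/2$ of $-e$, the slope of $C$ is $-\tau'\,\mathrm{NAND}(d_i,d_{i'})$. The claim follows with $q=(2q^A,-\tau')$.

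*Doubling.* Split $(a,b]$ into blocks $(a,a']$ and $(a',b]$ of length $2^k$. Let $A,q^A$ be given by induction for the first, with parameters $(\sigma,\tau/4)$. Let $C,q^C$ be given for the second, with parameters

$$\sigma'=\sigma\rho_k,\qquad\tau'=\tau\rho_k\gamma/16.$$

Define $\tilde p_j=(\sigma-\sigma')\gamma^j$ for $j\le a$, and $\tilde p_j=-\sigma'\gamma^j$ for $a<j\le a'$. This vector is $\gamma$-steep and has the signs of $q^A$. Hence $B=\mathrm{Sharp}(\tilde p,q^A)$ is defined, with radius at least $\tau\rho_k/16\ge\mathrm{Lip}(C)$.

For input $d$, apply Lemma 4.4 with $r=\sigma\rho_k$ and

$$e=-\sigma'\sum_{j\le a'}\gamma^j\bar d_j.$$

The point $-e$ is exactly where $C$ reads the input $(\bar d_1,\dots,\bar d_{a'})$. Thus $J[A,B,C]$ is flat with radius $\sigma\rho_k^2$ and slope $q^\top\bar d$, where $q=2q^A+q^C$ and $q^A$ is padded with zeros.

Every $|q_j^C|$ is at most $\gamma|q^A_{a'}|/4$. The required signs are therefore preserved, and the steepness ratio at most doubles. Finally, $|q_j|\ge\tau'\rho_k=\tau\rho_{k+1}$, while $|q_j|$ and the Lipschitz constant are at most $\tau/2+\tau'\le\tau$. ∎

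### Proof of Theorem 3.1

*Amplification.* Let $Q$ be convex and Lipschitz on a compact interval. Suppose it is affine on $[-r,r]$ with slope $q$, where $q=0$ or $q>\delta>0$. Consider

$$\theta\mapsto\min_y\{|\theta-\delta y|+Q(y)\}.\tag{5.4}$$

If $q=0$, this is constant for $|\theta|\le\delta r$. If $q>\delta$, then $Q(y)-\delta y$ has a minimizer $y^*\le-r$, and (5.4) equals $\theta+Q(y^*)-\delta y^*$ for $|\theta|\le\delta r$. So the slope at 0 is 0 or 1, respectively.

*Hardness in part 1.* Take a quantified Boolean formula, and let the coin tosses assign its variables. At a leaf, charge $\beta s$, where $\beta$ is the truth value. At an inner node, charge $(s-s')_+-ls'$, with $l=0$ if the next variable is existential and $l=1$ if it is universal. Weight depth $j$ by $2^j$.

If the two children have slopes $\beta_0,\beta_1$, the node has value

$$\min_{|s'|\le1/2}\{(s-s')_++(\beta_0+\beta_1-l)s'\}.$$

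This is affine in $s$, with slope $\beta_0+\beta_1-l$ clipped to $[0,1]$, which is the truth value of the node. Apply Theorem 2.2. Then prefix (5.4) as a first stage, with $\delta=2^{-\mathrm{poly}}$.

*Hardness in part 2.* Take a succinct circuit (4.3) with $d_1=0$, so that $d_2=1$. We may assume $m\ge1$. Apply Lemma 4.6 to $(1,G+1]$ with $\sigma=\tau=1$, and call the result $U_1$. Let $U_0$ be the result when the last gate is replaced by $\mathrm{NAND}(d_2,d_2)=0$.

Both functions have the same vector $q$. Therefore

$$U(x)=U_0(x)+U_1(-x)$$

is affine near 0 with slope $|q_{G+1}|\,d_{G+1}$.

It remains to make $U$ an expression. The tree of operations (4.2) has depth $O(m)$, and its shape is computable in polynomial time. Each hinge coefficient has absolute value at most 1. It is a sum of at most $2^{\mathrm{poly}}$ signed powers of two, whose exponents have polynomial length because $\log(1/\rho_m)\le2^{\mathrm{poly}}$. These terms can be enumerated in polynomial space by unfolding $q=2q^A+q^C$.

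Consequently, for some $E=2^{\mathrm{poly}}$, every coefficient equals $N/2^E$ for an integer $N$ whose residues are computable in polynomial space. The product $P$ of the primes up to $2^r$ satisfies $2^{2^{r-1}}\le P\le4^{2^r}$ by Chebyshev's estimates; see [21]. Choose $r=\mathrm{poly}$ such that $\kappa=2^E/P\le1/4$.

Replace every function $f$ in the construction by $\kappa^2f(\cdot/\kappa)$. This commutes with (4.2) and multiplies all slopes and breakpoints by $\kappa$. Every hinge now has the form in Lemma 4.3. Lemmas 4.3 and 4.4 bound the minimizers as Definition 4.1 requires.

We obtain an expression whose slope at 0 is zero if $d_{G+1}=0$ and at least $1/P$ otherwise. Lemma 4.2 and Theorem 2.2 complete the reduction. Unused states cover $n>2$.

*Hardness in part 3.* Define

$$K_0(a,c)=|a-c/2|,\qquad K_{j+1}(a,c)=\min_b\{K_j(a,b)+K_j(b,c)\}.$$

By induction $K_j(a,c)=|a-2^{-2^j}c|$, with minimizer $b=2^{-2^j}c$. This recursion is a circuit program with state $(a,b,c)$. A coin selects $(a,b)$ or $(b,c)$, with weights and penalties as in Lemma 4.2.

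Let a first stage choose $y$. A coin then selects either $K_{r+2}(\theta,y)$ or the two-state circuit program of part 2 started at $y$, each with weight 2. This realizes (5.4) with $\delta<1/P$, so the slope at 0 is $d_{G+1}$. Apply Theorem 2.2 and amplify once more as in part 1.

*Membership in EXPTIME.* The deterministic equivalent has exponential size. The right derivative is the largest value of the relevant multiplier over the optimal dual face. Two linear programs of exponential size compute it.

*Membership in PSPACE for $n=1$.* Enumerating dual bases writes each $h_t(\cdot,\cdot,\xi)$ as a maximum of $2^{\mathrm{poly}}$ affine functions, in polynomial space. Represent $\mathcal Q_{t+1}$ by its $K$ breakpoints, endpoints included, and its values there.

Overlay the linearity regions of $h_t$ with the lines on which $s'$ is a breakpoint. The overlay has at most $2^{\mathrm{poly}}K$ vertices. The minimum in (2.3) is the lower convex envelope of the points $(s,\,h_t+\mathcal Q_{t+1})$ over these vertices.

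So each stage, including the average over scenarios, multiplies the number of breakpoints by at most $2^{\mathrm{poly}}$. It multiplies the lengths of the unreduced fractions by at most a polynomial. All lists therefore have exponential size. Computing intersections, lower envelopes and averages of such lists takes polylogarithmic depth in their size, using sorting, arithmetic and tests on triples of points. The whole computation has polynomial depth and is in PSPACE. ∎

### Proof of Theorem 3.3

*A tree with disjoint alternatives.* We first reduce a quantified Boolean formula to a binary tree on signs $\sigma_1,\dots,\sigma_N$ with the following properties:

- each level is labeled AND or OR;
- no OR node has two true children;
- a leaf is true exactly when $\sum w_i\sigma_i=0$, for given nonzero integers $w_i$.

This combines unambiguous alternation [17] with quantified subset sum [24].

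Before each variable of the formula, use two OR levels to announce the truth values of its two subformulas. Then use an AND level to choose the variable. At the end, check that the announcements make the root true, agree with the quantifiers along the chosen path, and give the correct value at its leaf. By backward induction, only correct announcements can succeed. Hence the OR alternatives are disjoint, and the root has the value of the formula.

Express the final check by NAND gates. A gate $z=\mathrm{NAND}(x,y)$ is equivalent to $x+y+2z-s=2$ with a unique extra bit $s$. Choose all gate values and extra bits at further OR levels, and add the equation that the output is 1. All residuals lie in $[-3,3]$, so adding the equations with weights $1,8,8^2,\dots$ gives one equivalent equation. Dummy gates ensure that every variable has a nonzero coefficient.

Now pass to signs. If a constant term remains, multiply it by a new sign chosen at an initial AND level. The two resulting subtrees are isomorphic under a global change of sign, so the root value is unchanged.

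*Decomposition into units.* As in [16], put $S_t=D_1+\dots+D_t$ and index the units of supply by $z>0$. Buying unit $z$ in period $t$ costs

$$a_t+\sum_{s\ge t}h_s\mathbf 1\{S_s<z\}+\sum_{s<t}g_s\mathbf 1\{S_s\ge z\}.$$

Here $t=T+1$ means never, and $a_{T+1}=0$. The objective of (3.1) is the integral of these costs over $z$. The value of the option to postpone satisfies $f_{T+1}=0$ and

$$f_t=\Big(\mathbb E\big[a_t-a_{t+1}+h_t\mathbf 1\{S_t<z\}-g_t\mathbf 1\{S_t\ge z\}+f_{t+1}\ \big|\ \epsilon_{[t-1]}\big]\Big)_+.\tag{5.5}$$

It is optimal to buy when the expectation is first negative. That expectation is nondecreasing in $z$, so these rules form a feasible ordering policy. Hence every optimal policy is optimal for almost every unit.

For rational $z$, depth-first search evaluates (5.5) in polynomial space. All possible $S_t$ have a common denominator of polynomial length. One evaluation just above the given threshold therefore decides the problem, which proves membership in PSPACE.

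*Demands.* Since $x_0=D_0=0$, the problem is homogeneous in $\mu$, so take $\mu=1-\phi$. Fix an integer $k>1/(1-\phi)$. For an integer $\Delta\ge2$ and a small $\eta>0$, chosen below, set

$$m=(N+1)\Delta,\qquad T=m+k,\qquad A_i=\frac{|w_i|\,\phi^{\,1+i\Delta-m}}{1-\phi}.$$

Define the errors as follows:

- $\epsilon_1=1/(1-\phi)$, so that $D_1=1$;
- in periods $i\Delta$ and $i\Delta+1$, called pair $i$, each error is $1\pm\eta A_i$;
- $\epsilon_{m+1}$ equals $k$ (scenario A) or 1 (scenario B);
- all other errors equal 1.

Put $W=\sum_{t=2}^m(\epsilon_t-1)$ and $Y=\sum_{t=2}^m\phi^{m-t}(\epsilon_t-1)$. Expanding the demand recursion gives, with errors at most $2^{\mathrm{poly}}\eta^2$,

$$S_{m+1}=T+\frac W{1-\phi}+\kappa_AY\quad\text{in A},\qquad S_T=T+\frac W{1-\phi}-\kappa_BY\quad\text{in B}.\tag{5.6}$$

Here $\kappa_A=\phi\big(k-\frac1{1-\phi}\big)>0$ and $\kappa_B=\frac{\phi^{k+1}}{1-\phi}>0$. Let $\kappa_0=\min(1,\kappa_A,\kappa_B)$.

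Call a pair *balanced* if its two signs differ. If all pairs are balanced, then $W=0$ and $Y=\eta\sum w_i\sigma_i$, where $\sigma_i$ labels the two balanced outcomes of pair $i$.

Otherwise, let $i$ be the first unbalanced pair. We always have $|Y|\le2\eta\sum|w_j|/(1-\phi)$. Also, $A_i-\sum_{j>i}A_j$ grows exponentially with $\Delta$. So for a suitable $\Delta=\mathrm{poly}$, both first-order terms in (5.6) have the sign of pair $i$ and magnitude at least $\eta$.

Now choose $\eta=2^{-\mathrm{poly}}$ so that the errors in (5.6) are below $\kappa_0\eta/4$, all $\eta A_i<1$, and every $S_t$ is within 1/4 of its value at $\eta=0$. Take

$$z\in I=T+[\kappa_0\eta/3,\ 2\kappa_0\eta/3].$$

Let $\chi_A,\chi_B$ indicate that the respective quantities in (5.6) are below $z$. Then $\chi_A\chi_B=1$ in exactly two cases: the first unbalanced pair is negative, or all pairs are balanced and $\sum w_i\sigma_i=0$.

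*Costs in the final periods.* Set all $h_t=1$, and put $a=2m+k+1$ and $\omega=(a+1)/2$. For $t>m+1$, take $a_t=a$ and $g_t=a+1$. For $t\le m+1$, take $g_t=a$. Finally, let $a_{m+1}=a-k/2$.

Buying unit $z$ in period $m+1$ has expected cost $a_{m+1}+(\chi_A+\chi_B+k-1)/2$. If it is not bought then, the future becomes deterministic, and it is optimal to buy it when needed. The expected cost is $a(3-\chi_A-\chi_B)/2$. Therefore

$$f_{m+1}=\omega(\chi_A+\chi_B-1)_+=\omega\chi_A\chi_B.$$

*Earlier costs.* For $t\le m$, set $a_t=a_{t+1}-1-c_t$ with $c_t\ge0$. Since $S_t<z$ in these periods, (5.5) becomes

$$f_t=\big(\mathbb E[f_{t+1}\mid\epsilon_{[t-1]}]-c_t\big)_+.$$

Start from $\omega_N=\lambda_N=\omega$, and define

$$c_{i\Delta}=\frac{\omega_i+\lambda_i\mathbf 1\{\text{level }i\text{ is AND}\}}4,\qquad\omega_{i-1}=\omega_i-c_{i\Delta},\qquad\lambda_{i-1}=\frac{\lambda_i}4.$$

Take $c_1\in(0,\lambda_0)$ and all other $c_t=0$. Then $\omega_i\ge\lambda_i$ and $\sum c_t\le\omega$, so $0\le a_t<g_t$.

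We claim that the option value just after pair $i$ is:

- $0$, if the first unbalanced pair so far was positive;
- $\omega_i$, if it was negative;
- $\lambda_i$ times the truth value of the current tree node, if all pairs so far were balanced.

This holds for $i=N$, and the first two cases propagate backwards directly. In the third, the value before pair $i$ is

$$\big(\omega_i/4+\lambda_i(\beta_0+\beta_1)/4-c_{i\Delta}\big)_+,$$

where $\beta_0,\beta_1$ are the truth values of the children. This equals $\lambda_{i-1}\beta_0\beta_1$ at an AND level. It equals $\lambda_{i-1}(\beta_0\vee\beta_1)$ at an OR level, by disjointness.

Thus, for every $z\in I$, waiting in period 1 is strictly better if the formula is true, and buying is strictly better if it is false. Every optimal first order is at most $\min I$ in the first case and at least $\max I$ in the second. This proves PSPACE-hardness.

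The optimal value is concave in $a_1$, with the optimal first orders as supergradients. Its difference quotient in $a_1$, between $c_1=\lambda_0/3$ and $c_1=2\lambda_0/3$, therefore also decides the formula. Finally, homogeneity gives $\partial\vartheta/\partial\mu=\vartheta/\mu$. ∎

### Proof of Theorem 3.4

Weak duality and the bounded optimal pairs show that $F$ is $\Lambda$-Lipschitz in each argument. Hence $\vartheta'$ exists almost everywhere.

Write $g=g_c+g_b$ for the two terms defining $g$, and fix $h\in(0,1]$. Dual feasibility does not involve $b$, and primal feasibility does not involve $c$. Therefore

$$F(\theta\pm h,\theta)\ge\vartheta(\theta)-\eta\pm hg_b-\tfrac12\Lambda h^2,\qquad F(\theta,\theta\pm h)\le\vartheta(\theta)+\eta\pm hg_c+\tfrac12\Lambda h^2.$$

These inequalities confine $g_b$ and $g_c$ to intervals $I_b(\theta)$ and $I_c(\theta)$ with continuous endpoints. Put $R(\theta)=F(\theta+h,\theta)-F(\theta,\theta+h)$. The two lengths add up to

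$$\frac{R(\theta)-R(\theta-h)+4\eta+2\Lambda h^2}{h}.\tag{5.7}$$

We next check that $\vartheta'(\theta)\in I_b(\theta)+I_c(\theta)$. Let $L$ be the Lagrangian, and let $(x^\theta,\pi^\theta)$ be bounded optimal pairs. The saddle inequalities give

$$\vartheta(\theta+\delta)-\vartheta(\theta)\ge L(x^{\theta+\delta},\pi^\theta,\theta+\delta)-L(x^{\theta+\delta},\pi^\theta,\theta).$$

The right side equals $\delta v+O(\delta^2)$ for some $v\in I_b(\theta)+I_c(\theta+\delta)$. Letting $\delta\to0$ from both sides proves the inclusion.

So (5.7) bounds $|g-\vartheta'|$. Since $|R|\le2\Lambda h$, telescoping gives

$$\int_0^1[R(\theta)-R(\theta-h)]\,d\theta\le4\Lambda h^2.$$

The mean error is thus at most $6\Lambda h+4\eta/h$. Taking $h=\sqrt{\eta/\Lambda}$ completes the proof. ∎
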